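# Additivity and Increasing Returns of the Entropy-based Coefficient of Determination

Claude

*Autonomous unpublished manuscript*

**Abstract**

In ordinary least squares, the population $R^2$ values of independent covariates add up. We ask what remains of this rule for $\rho^2_{\mathrm V}$, the proportional reduction in entropic variance. We work in exponential-tilt regression with a free baseline, which is logistic regression when the response is binary. We assume finite variances, but not that any model is correct. For Gaussian covariates, we prove that $\rho^2_{\mathrm V}$ is a convex function of the linear $R^2$, strictly so unless the response is Gaussian. Independent Gaussian covariates therefore show increasing returns: moving a covariate later in the entry order never lowers its contribution. For a balanced binary response, their joint $\rho^2_{\mathrm V}$ lies between $1$ and $3\pi/8$ times the sum of their marginal values, and both constants are sharp. Conversely, if $\rho^2_{\mathrm V}$ is superadditive over two or more independent covariates for every response, those covariates are Gaussian. For a binary response and arbitrary independent covariates, we find the largest power of the entropic variance whose reductions are always superadditive. It rises from $1/4$ in the rare-event limit to $0.319\ldots$ for balanced classes. The proof also gives the optimal constant in an inequality of He, Sandomirskiy and Tamuz.

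**List of Abbreviations: EV** (Entropic Variance); **KL** (Kullback–Leibler); **OLS** (Ordinary Least Squares).

# 1 Introduction

A coefficient of determination is often used to divide credit among predictors. In OLS this division is unambiguous when the covariates are independent, because the population $R^2$ of a set $S$ of covariates satisfies

$$R^2_S=\sum_{j\in S}R^2_{\{j\}}. \tag{1}$$

For likelihood-based measures the credit generally depends on the order of entry, and one response is to average over orders (Acemoglu et al., 2026).

Li (2026) proposes the **entropic variance** (EV), $\nu^*=\exp(2h^*)$, as the likelihood counterpart of the OLS error variance. Here $h^*$ is the smallest cross-entropy attainable in the model. Its proportional reduction $\rho^2_{\mathrm V}$ descends from the measures of Linfoot (1957), Kent (1983), Cox and Snell (1989) and Nagelkerke (1991). Li splits the total into the contributions of successive covariates. It is then natural to ask whether the EV inherits Eq. (1), and if not, whether the discrepancy has a fixed sign.

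Two lines of earlier work bear on this question. The first concerns mutual information, which is superadditive over independent predictors (see Tosh et al., 2021). For a binary response, He et al. (2022) strengthen this by a positive multiple of the product of the two informations. The map from information to $\rho^2_{\mathrm V}$ is concave, however, so the size of that multiple is decisive.

The second line concerns entropy power. Suppose that the covariates are Gaussian and act through a single index. Costa's (1985) theorem, applied conditionally on $Y$, then makes $1-\exp\{-2I(X_S;Y)\}$ convex in the share of index variance carried by $S$. This settles the question when every submodel is correctly specified, as in a probit model. Dropping a covariate from a logistic model leaves a misspecified model, whose EV is defined by a KL projection. The conditional entropy power inequality, as used by Oohama (1997), can still bound a submodel by the fitted full model. It does not compare the increments between successive projections.

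This paper makes that comparison. For Gaussian covariates and any response law $\mu$ with finite variance, we show that in exponential-tilt regression

$$\rho^2_{\mathrm V}(S)=\Gamma_\mu(R^2_S),\qquad \Gamma_\mu\text{ convex},\qquad \Gamma_\mu(0)=0,\qquad \Gamma_\mu'(0)=1. \tag{2}$$

The reduction to the linear $R^2$ is in the spirit of Brillinger (1982). The new part is the convexity, which is an analogue of Costa's theorem for the value of an entropic transport problem with one Gaussian marginal. Bai et al. (2020) and Liu (2026) bound that value. Conforti and Tamanini (2021) give derivative formulas for entropic costs, and Tamanini (2020) extends Costa's theorem along entropic interpolations. To our knowledge, the curvature in Eq. (2) has not been established before.

Sec. 2 sets up the models. Sec. 3 states Eq. (2), its consequences and its converse. Sec. 4 treats binary responses with arbitrary independent covariates. Sec. 5 revisits an example of Li (2026), and Sec. 6 lists open questions. The proofs are in the *Supplementary Materials*.

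# 2 Population $\rho^2_{\mathrm V}$ for Subsets of Covariates

## 2.1 Definitions

Let $X=(X_1,\dots,X_d)$ be a centered random vector with a finite, nonsingular covariance matrix. Let $Y$ be a real response with law $\mu$ and finite, positive variance. **The conditional law of $Y$ given $X$ is unrestricted.** All quantities are population quantities for a random design, and logarithms are natural.

For $S\subseteq\{1,\dots,d\}$, the model $\mathcal M_S$ consists of the following conditional densities with respect to $\mu$:

$$f(y\mid x)=\exp\{y\,\beta^\top x_S+g(y)-\Lambda_g(\beta^\top x_S)\},\qquad \Lambda_g(t)=\log\int e^{ty+g(y)}\mu(dy). \tag{3}$$

Both $\beta$ and the baseline $g\in L^1(\mu)$ are free. This is the **exponential-tilt model** of Rathouz and Gao (2009). For binary $Y$ it is exactly logistic regression with an intercept. For Gaussian $\mu$ it contains the normal linear model with unknown variance.

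The drop in cross-entropy from the null model and the global effect size are

$$\Delta_S=\sup_{f\in\mathcal M_S}\mathbb E\log f(Y\mid X),\qquad \rho^2_{\mathrm V}(S)=1-e^{-2\Delta_S}. \tag{4}$$

Parameters with $\mathbb E\Lambda_g(\beta^\top X_S)=\infty$ receive the score $-\infty$. When $Y$ has finite entropy, $e^{-2\Delta_S}$ is the EV ratio $\nu_S^*/\nu^*_\emptyset$. Gibbs' inequality gives $\Delta_S\le I(X_S;Y)$, with equality when $\mathcal M_S$ is correct.

Li's standardized global $\rho^2_{\mathrm{SV}}$ is a constant multiple of $\rho^2_{\mathrm V}$, so every statement about additivity applies to it too. To examine the exponent $2$ in the EV, we also define

$$\rho^2_\theta(S)=1-e^{-2\theta\Delta_S},\qquad\theta>0, \tag{5}$$

which is the proportional reduction in the $\theta$-th power of the EV.

## 2.2 Interpretation via Entropic Transport

Affine changes of $Y$ leave Eq. (4) unchanged, so here we standardize $Y$ to have mean $0$ and variance $1$. Let $Z\sim N(0,1)$, and let $(Z,Y')$ range over all couplings with $Y'\sim\mu$. Define

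$$\Psi_\mu(b)=\sup_{(Z,Y')}\{b\,\mathbb E[ZY']-I(Z;Y')\},\qquad L_\mu(c)=\sup_{b\ge0}\{bc-\Psi_\mu(b)\}. \tag{6}$$

Let $\bar c=\max\mathbb E[ZY']\in(0,1]$, which the monotone coupling attains, and put $\bar r=\bar c^{\,2}$. The **transfer function** of $\mu$ is

$$\Gamma_\mu(r)=1-\exp\{-2L_\mu(\sqrt r)\},\qquad 0\le r\le\bar r. \tag{7}$$

# 3 Gaussian Covariates

## 3.1 Convexity of the Transfer Function

**Theorem 1 (Convex Transfer from $R^2$ to $\rho^2_{\mathrm V}$).** *In the setting of Sec. 2.1, let $X$ be Gaussian.*

1. *For every $S$, $\rho^2_{\mathrm V}(S)=\Gamma_\mu(R^2_S)$.*
2. *The function $\Gamma_\mu$ is continuous and convex on $[0,\bar r]$, with $\Gamma_\mu(0)=0$ and $\Gamma_\mu'(0+)=1$.*
3. *If $\mu$ is Gaussian, then $\Gamma_\mu(r)=r$. Otherwise $\Gamma_\mu$ is strictly convex.*

The slope of $\Gamma_\mu$ has a direct meaning. Suppose that $Y$ takes finitely many values and $\mathcal M_S$ is correct, and let $\rho^2_{\rm variance}=1-\mathbb E\operatorname{Var}(Y\mid X_S)/\operatorname{Var}Y$. Eq. (S3) shows that $\Gamma_\mu'(R_S^2)=(1-\rho^2_{\mathrm V})/(1-\rho^2_{\rm variance})$. In this case Theorem 1 therefore orders the three measures:

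$$R^2_S\le\rho^2_{\mathrm V}(S)\le\rho^2_{\rm variance}.$$

## 3.2 Increasing Returns

**Corollary 1 (Increasing Returns).** *Let $X_1,\dots,X_d$ be independent Gaussian variables. For $S\subseteq T$ and $j\notin T$,*

$$\rho^2_{\mathrm V}(S\cup\{j\})-\rho^2_{\mathrm V}(S)\le\rho^2_{\mathrm V}(T\cup\{j\})-\rho^2_{\mathrm V}(T). \tag{8}$$

*Equality holds if and only if $Y$ is Gaussian, $R^2_{\{j\}}=0$, or $R^2_{T\setminus S}=0$. Moreover, with $K_\mu=\Gamma_\mu(\bar r)/\bar r$,*

$$\sum_{j\in S}\rho^2_{\mathrm V}(\{j\})\le\rho^2_{\mathrm V}(S)\le K_\mu\sum_{j\in S}\rho^2_{\mathrm V}(\{j\}). \tag{9}$$

*For each $\mu$, both constants are the best possible over all $d$ and all responses with law $\mu$. For a binary response with prevalence $p$,*

$$K_\mu=\frac{p(1-p)\,\{1-e^{-2h_2(p)}\}}{\varphi(z_p)^2}, \tag{10}$$

*where $h_2$ is the binary entropy, $\varphi$ is the standard normal density and $z_p$ is its upper $p$-quantile. At $p=1/2$, $K_\mu=3\pi/8$.*

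In other words, $\rho^2_{\mathrm V}$ is a supermodular set function. A covariate receives its smallest credit when entered first and its largest when entered last.

## 3.3 Necessity of Gaussian Covariates

**Theorem 2 (Characterization of Gaussian Covariates).** *Let $X_1,\dots,X_d$ be independent with finite, positive variances, where $d\ge2$. If $X_1$ is not Gaussian, there is a response $Y\sim N(0,1)$ such that*

$$\rho^2_{\mathrm V}(\{1,2\})<\rho^2_{\mathrm V}(\{1\})+\rho^2_{\mathrm V}(\{2\}).$$

*Hence the lower bound in Eq. (9) holds for all $S$ and all responses if and only if every covariate is Gaussian. The same is true of Eq. (8).*

## 3.4 Roles of the Exponent and the Baseline

A one-parameter generalized linear model with canonical link replaces the free baseline $g$ by an intercept.

**Proposition 1 (Fixed Baselines).** *Consider a nondegenerate natural exponential family whose cumulant function is finite on $\mathbb R$, with each derivative of at most exponential growth. Compute $\Delta_S$ in its canonical regression model with an intercept. Let $\kappa_2,\kappa_3,\kappa_4$ be the cumulants of the member with mean $\mathbb EY$, and set $\omega=\kappa_4/\kappa_2^2-\kappa_3^2/\kappa_2^3$. For independent standard normal covariates, put $r=\sum_{j\in S}\operatorname{Cov}(X_j,Y)^2/\kappa_2$. Then, as $r\to0$ with $\mathbb EY$ fixed,*

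$$\rho^2_\theta(S)=\theta r-\frac\theta4(\omega+2\theta)r^2+O(r^3). \tag{11}$$

Thus two equally weak covariates violate superadditivity whenever $\omega+2\theta>0$. Pearson's inequality between kurtosis and skewness says that $\omega\ge-2$, with equality only for two-point laws. Two conclusions follow for Gaussian covariates.

- In logistic regression, $\theta=1$ is the largest exponent that gives superadditivity, at every prevalence. This singles out $\exp(2h^*)$ without any appeal to the normal linear model.
- Among the families in Proposition 1, only the two-point families make $\rho^2_{\mathrm V}$ superadditive. Poisson regression, for example, does not.

# 4 Binary Responses with Arbitrary Independent Covariates

Let $Y\in\{0,1\}$, labelled so that $p=P(Y=1)\le1/2$. Define

$$\ell=-\log(1-p),\qquad a(p)=\frac{e^\ell-1-\ell}{\ell^2}. \tag{12}$$

The constant $a(p)$ increases from the limit $1/2$ at $p=0$ to $(1-\log2)/\log^22=0.6386\ldots$ at $p=1/2$.

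**Theorem 3 (The Sharp Distribution-free Exponent).** *Fix $p\in(0,1/2]$ and $\theta>0$. In logistic regression, the inequality*

$$\rho^2_\theta(A\cup B)\ge\rho^2_\theta(A)+\rho^2_\theta(B) \tag{13}$$

*holds for all independent blocks $X_A,X_B$ as in Sec. 2.1, and all binary responses with prevalence $p$, if and only if $\theta\le a(p)/2$.*

In particular, the fourth root of the EV is the largest power that works at every prevalence. Theorem 3 rests on the following information inequality.

**Theorem 4 (Minimal Synergy of Independent Predictors).** *Let $U_1,U_2$ be independent random vectors, and let $Y$ be binary with prevalence $p\in(0,1/2]$. Write $I_j=I(U_j;Y)$, $I_{12}=I(U_1,U_2;Y)$ and $a=a(p)$. Then*

$$I_{12}-I_1-I_2\ \ge\ aI_1I_2\{1+0.7\,a(I_1+I_2)\}, \tag{14}$$

$$1-e^{-aI_{12}}\ \ge\ (1-e^{-aI_1})+(1-e^{-aI_2}). \tag{15}$$

*For each $p$, no larger constant can replace $a$ in Eq. (15), or even in the weaker bound $I_{12}-I_1-I_2\ge aI_1I_2$.*

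The weaker bound, with some positive constant depending on $p$, is due to He et al. (2022). Theorem 4 identifies the best constant and adds the cubic term needed for Eq. (15).

# 5 An Application to the Logistic Example of Li (2026)

Table 2 of Li (2026) concerns a balanced logistic model with three equally strong standard normal covariates. The reported population values of the global $\rho^2_{\mathrm{SV}}$, computed by simulation, are $0.218$, $0.441$ and $0.676$. The three interchangeable covariates thus contribute

$$0.218,\qquad0.223,\qquad0.235.$$

Corollary 1 explains both the increase and its small size. With independent covariates, the exact contributions must increase strictly, whatever the common nonzero coefficient. Their total can exceed three times the first by at most a factor of $3\pi/8\approx1.178$. The reported factor is $1.03$.

The direction can reverse for non-Gaussian covariates. Let $X_1,\dots,X_d$ be independent Bernoulli$(2^{-1/d})$ variables, and let $Y=\prod_jX_j$. The response is again balanced, and the joint $\rho^2_{\mathrm{SV}}$ is $1$. By Eq. (S15), each marginal $\rho^2_{\mathrm{SV}}$ is $0.549$ when $d=2$. As $d\to\infty$, the marginal values sum to $\frac83\log^22\approx1.281$.

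# 6 Conclusion and Future Work

In exponential-tilt regression, the additivity of $R^2$ survives as a law of increasing returns for independent Gaussian covariates. No other independent covariates obey this law for every response. In logistic regression, superadditivity for all independent covariates is restored by taking a smaller power of the EV, and Theorem 3 gives the largest such power.

We have not determined the largest possible sum of marginal $\rho^2_{\mathrm{SV}}$ values for independent predictors of a balanced response. Sec. 5 shows only that it is at least $\frac83\log^22$. Vector-valued tilts, such as unrestricted multinomial regression, are also not covered, because the proof of Lemma S2 uses a scalar index.

# Supplementary Materials

# A Convexity of the Transfer Function

Throughout this section, $Y$ is standardized.

## A.1 Profiling Out the Baseline

We use one standard result (Nutz, 2022, Theorem 4.2, with cost $(t-y)^2/2$). Any two laws on $\mathbb R$ with finite second moments have a coupling whose density, relative to their product, is $\exp\{ty+g(y)-\lambda(t)\}$. Here $g$ and $\lambda$ are integrable under the respective marginals.

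**Lemma S1 (Duality).** *Let $T$ have finite variance. Then*

$$\min_{g\in L^1(\mu)}\Big\{\mathbb E\Lambda_g(T)-\int g\,d\mu\Big\}=\max_{(T,Y'):\,Y'\sim\mu}\{\mathbb E[TY']-I(T;Y')\}. \tag{S1}$$

*The maximum is attained by a coupling with conditional density $\exp\{ty+g(y)-\Lambda_g(t)\}$, where $g$ attains the minimum.*

*Proof.* For every coupling and every $g$, Gibbs' inequality gives $I(T;Y')\ge\mathbb E[TY'+g(Y')-\Lambda_g(T)]$. In the coupling just quoted, the marginal constraint forces $\lambda(T)=\Lambda_g(T)$ almost surely, so equality holds. ∎

Now let $X$ be Gaussian. If $\beta^\top X_S$ has variance $b^2$, it is distributed as $bZ$. Lemma S1 then gives

$$\sup_g\mathbb E\log f(Y\mid X)=\beta^\top\mathbb E[X_SY]-\Psi_\mu(b).$$

Among such $\beta$, the largest value of the first term is $bR_S$. Hence $\Delta_S=L_\mu(R_S)$. Also $R_S\le\bar c$, since $R_S$ is the correlation of $Y$ with a normal variable. This proves part 1 of Theorem 1.

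## A.2 Responses with Finite Support

Suppose that $\mu$ has $N$ atoms, and drop the subscript $\mu$. The function $(b,g)\mapsto\mathbb E\Lambda_g(bZ)-\int g\,d\mu$ is smooth and convex. Its second derivative in the direction $(s,-\psi)$ is $\mathbb E\operatorname{Var}\{sZY'-\psi(Y')\mid Z\}$, where $Y'$ follows the tilt with parameters $(b,g)$. This is positive unless $s=0$ and $\psi$ is constant.

By Lemma S1 and the implicit function theorem, $\Psi$ is therefore smooth. Under the optimal coupling,

$$\Psi'(b)=\mathbb E[ZY'],\qquad\Psi''(b)=\min_\psi\mathbb E\operatorname{Var}\{ZY'-\psi(Y')\mid Z\}>0. \tag{S2}$$

In particular, $\Psi(0)=\Psi'(0)=0$ and $\Psi''(0)=1$. Since $b\bar c-\log N\le\Psi(b)\le b\bar c$, the derivative $\Psi'$ maps $[0,\infty)$ onto $[0,\bar c)$. Thus $L$ is smooth on $[0,\bar c)$, with $L'(c)=b$ and $L''(c)=1/\Psi''(b)$ at $c=\Psi'(b)$. It follows that $\Gamma(0)=0$ and $\Gamma'(0+)=1$.

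Fix $b>0$, with its optimal coupling and baseline $g$. Put

$$W=bY',\qquad\lambda(z)=\Lambda_g(bz),\qquad\varepsilon=W-\lambda'(Z),\qquad v=\mathbb E\lambda''(Z),\qquad J=b^2\Psi''(b).$$

Then $\mathbb E[\varepsilon\mid Z]=0$ and $\mathbb E[\varepsilon^2\mid Z]=\lambda''(Z)$. Gaussian integration by parts gives $v=\mathbb E[Z\lambda'(Z)]=bc$, so that $\mathbb E\operatorname{Var}(Y'\mid Z)=c/b$. Differentiating Eq. (7) yields

$$\Gamma'(c^2)=\frac bc\,e^{-2L(c)},\qquad\Gamma''(c^2)=\frac{b^2}{2c^2}\,e^{-2L(c)}\Big(\frac1J-2-\frac1v\Big). \tag{S3}$$

**Lemma S2 (The Curvature Inequality).** *With $\delta=\mathbb E|\lambda''(Z)-v|$,*

$$\frac1J\ge2+\frac1v+\frac{\delta^2}{v^2(1+v)},\qquad\text{and hence}\qquad\Gamma''(c^2)\ge\frac{e^{-2L(c)}\,\delta^2}{2c^4(1+v)}. \tag{S4}$$

*Proof.*

**Step 1: The Interaction Residual**

Choose $\psi$ to minimize $\mathbb E\operatorname{Var}\{ZW-\psi(W)\mid Z\}$, and let

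$$\zeta=ZW-\psi(W)-\mathbb E[ZW-\psi(W)\mid Z].$$

Then $\mathbb E[\zeta\mid Z]=0$ by construction, and $\mathbb E[\zeta\mid W]=0$ by the optimality of $\psi$. With Eq. (S2), this gives $J=\mathbb E\zeta^2=\mathbb E[\zeta ZW]$.

**Step 2: An Antiderivative at Each Response Value**

Let $w_1,\dots,w_N$ be the values of $W$, and let $f_i(z)=e^{-V_i(z)}$ be the joint density of $(Z,W)$ at $(z,w_i)$. Then

$$V_i'(z)=z+\lambda'(z)-w_i,\qquad V_i''(z)=1+\lambda''(z).$$

Write $\zeta_i(z)$ for the value of $\zeta$ at $(z,w_i)$. Since $\int\zeta_if_i=0$, we may define

$$u_i(z)=\frac1{f_i(z)}\int_z^\infty\zeta_if_i=-\frac1{f_i(z)}\int_{-\infty}^z\zeta_if_i .$$

This function satisfies $\zeta_i=V_i'u_i-u_i'$. We have $\zeta_i(z)=O(1+|z|)$ and $V_i'(z)=z+O(1)$. The two integral expressions therefore show that $u_i$ is bounded, and so $u_i'$ grows at most linearly. All boundary terms below vanish for this reason.

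Let $u$ and $u'$ denote the corresponding random variables. Because $\sum_i\zeta_if_i=0$, we have $\sum_iu_if_i=0$, that is, $\mathbb E[u\mid Z]=0$. Conditioning the identity $\zeta=(Z-\varepsilon)u-u'$ on $Z$ now gives

$$\mathbb E[u'\mid Z]=-\mathbb E[u\varepsilon\mid Z]. \tag{S5}$$

Integration by parts gives $\int z\zeta_if_i=\int u_if_i$. Consequently,

$$J=\mathbb E[uW]=\mathbb E[u\varepsilon]=-\mathbb Eu'. \tag{S6}$$

**Step 3: Three Lower Bounds**

Expand $(V_i'u_i-u_i')^2f_i$ and add $\int(V_i'u_i^2f_i)'=0$. This gives the Bochner identity familiar from proofs of the variance inequality of Brascamp and Lieb (1976):

$$J=\mathbb Eu^2+\mathbb E(u')^2+\mathbb E[\lambda''(Z)u^2].$$

Put $\tau=J/v$, $E_1=\mathbb E(u-\tau\varepsilon)^2$ and $E_2=\mathbb E(u'+J)^2$. By Eq. (S6),

$$\mathbb Eu^2=J^2/v+E_1,\qquad\mathbb E(u')^2=J^2+E_2.$$

The conditional Cauchy–Schwarz inequality and Jensen's inequality give

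$$\mathbb E[\lambda''(Z)u^2]\ge\mathbb E\big[(\mathbb E[u\varepsilon\mid Z])^2\big]\ge J^2.$$

Adding the three terms,

$$J\ge J^2(2+1/v)+E_1+E_2. \tag{S7}$$

**Step 4: The Remainder**

By Eq. (S5),

$$\mathbb E[\varepsilon(u-\tau\varepsilon)\mid Z]+\mathbb E[u'+J\mid Z]=-\tau\{\lambda''(Z)-v\}.$$

Hence $\tau\delta\le\sqrt{vE_1}+\sqrt{E_2}\le\sqrt{(1+v)(E_1+E_2)}$. Substituting this in Eq. (S7) and dividing by $J^2$ proves the first inequality. The second follows from Eq. (S3) and $v=bc$. ∎

## A.3 Completion of the Proof of Theorem 1

**Step 1: Approximation by Finite Supports**

Let $\mathcal F_n$ be increasing finite $\sigma$-fields that generate $\sigma(Y)$. Write $\mathbb E[Y\mid\mathcal F_n]=\sigma_nY_n$, where $\sigma_n>0$ and $\operatorname{Var}Y_n=1$ for large $n$. Then $\sigma_n\to1$ and $e_n=\|Y_n-Y\|_2\to0$. A subscript $n$ will refer to the law of $Y_n$.

We use the gluing argument of Eckstein and Nutz (2022). Given a coupling of $Z$ with one of $Y$ and $Y_n$, draw the other from its conditional law, conditionally independently of $Z$. This does not increase the mutual information with $Z$, and it changes the covariance with $Z$ by at most $e_n$. When we pass from $Y_n$ to $Y$, the covariance is multiplied by exactly $\sigma_n$. Therefore $\bar c_n\to\bar c$, $|\Psi_n(b)-\Psi(b)|\le be_n$ and $\Psi(b)\ge\Psi_n(\sigma_nb)$. Taking conjugates,

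$$L(c)\le L_n(c/\sigma_n),\qquad L(c-e_n)\le L_n(c)\le L(c+e_n). \tag{S8}$$

**Step 2: Convexity**

The first bound in Eq. (S8) makes the convex function $L$ finite on $[0,\bar c)$, and hence continuous on $(0,\bar c)$. The second then gives $\Gamma_n\to\Gamma$ on $[0,\bar r)$. By Lemma S2, each $\Gamma_n$ is convex with $\Gamma_n(r)\ge r$, so $\Gamma$ has both properties.

The first bound also gives $\Gamma(r)\le\Gamma_n(r/\sigma_n^2)$. Thus $\Gamma'(0+)\le\sigma_n^{-2}$ for every large $n$, and $\Gamma'(0+)=1$. Finally, $L$ is nondecreasing and lower semicontinuous, so $\Gamma$ is left-continuous at $\bar r$. This proves part 2.

**Step 3: Strictness**

Suppose that $\Gamma$ is affine on an open subinterval of $(0,\bar r)$, and take two points $r'<r''$ in it. Convexity implies that $\Gamma_n'(r')$ and $\Gamma_n'(r'')$ have the same limit. By the mean value theorem, there are $r_n\in[r',r'']$ with $\Gamma_n''(r_n)\to0$.

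Consider the quantities of Sec. A.2 at $c_n=\sqrt{r_n}$. The values $L_n(c_n)$ are bounded. By Eq. (S3), $v_n=r_n\Gamma_n'(r_n)e^{2L_n(c_n)}$ is bounded away from $0$ and $\infty$. Along a subsequence, $v_n\to v>0$ and $b_n=v_n/c_n\to b>0$. Eq. (S4) forces $\delta_n\to0$, so $\lambda_n''\to v$ in $L^1$ on every bounded interval. Consequently, for all $z$ and $t$,

$$\log\mathbb E\big[e^{t(W_n-\lambda_n'(0))}\mid Z=z\big]=\lambda_n(z+t)-\lambda_n(z)-t\lambda_n'(0)\longrightarrow vzt+vt^2/2.$$

The conditional law of $W_n-\lambda_n'(0)$ thus converges to $N(vz,v)$, and its marginal law converges to $N(0,v+v^2)$. But $W_n$ has the law of $b_nY_n$, which converges to that of $bY$. The shifts $\lambda_n'(0)$ are therefore bounded, and $Y$ is Gaussian.

Conversely, let $\mu$ be Gaussian, and take $(X_1,Y)$ jointly Gaussian with squared correlation $r<1$. Then $r\le\Gamma(r)\le1-e^{-2I(X_1;Y)}=r$. This proves part 3. ∎

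## A.4 Proof of Corollary 1

Eq. (8) and its equality cases follow from Eq. (1) and Theorem 1. The lower bound in Eq. (9) follows from Eq. (8), and it is an equality when $S$ has one element. Convexity gives $r\le\Gamma_\mu(r)\le K_\mu r$, which together with Eq. (1) yields the upper bound.

For sharpness, take standard normal covariates, and let $Y\sim\mu$ be a nondecreasing function of $\sum_{j\le d}X_j$. The joint $R^2$ is $\bar r$, and each marginal $R^2$ is $\bar r/d$. Moreover $d\,\Gamma_\mu(\bar r/d)\to\bar r$, so the ratio of the joint value to the marginal sum tends to $K_\mu$.

For binary $\mu$, this response is a threshold indicator. Then $\bar r=\varphi(z_p)^2/\{p(1-p)\}$. The classes are linearly separated, so the joint $\Delta$ equals $h_2(p)$. This proves Eq. (10). ∎

# B Necessity of the Assumptions

## B.1 Proof of Theorem 2

Standardize $X_1$ and $X_2$.

**Step 1: A Response That Depends on $X_1$ Only**

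Let $(X_1,Y_0)$ be the optimal coupling of Lemma S1 with $T=X_1$ and $\mu=N(0,1)$. Put $I_0=I(X_1;Y_0)<\infty$ and $m=\mathbb E\operatorname{Var}(Y_0\mid X_1)>0$. Comparing the two normal log-densities gives

$$I_0+\tfrac12\log m=\mathbb E\,\mathrm{KL}\big(P_{Y_0\mid X_1}\,\big\|\,N(\mathbb E[Y_0\mid X_1],m)\big).$$

Suppose that the right side vanishes. Then almost every conditional law is normal with variance $m$. These laws are tilts of one another, so $Y_0$ is a constant plus $mX_1$ plus independent normal noise. Dividing characteristic functions shows that $X_1$ is Gaussian, a contradiction. Hence $e^{-2I_0}<m$.

**Step 2: A Weak Effect of $X_2$**

Choose bounded functions $\xi(X_1,Y_0)$ and $\eta(X_2)$, with $\mathbb E[\xi\mid X_1]=0$ and $\mathbb E\eta=0$, such that

$$e^{-2I_0}\,\mathbb E\xi^2\,\mathbb E\eta^2<(\mathbb E[\xi Y_0])^2(\mathbb E[\eta X_2])^2. \tag{S9}$$

To obtain them, truncate and recenter $Y_0-\mathbb E[Y_0\mid X_1]$ and $X_2$. As the truncation level grows, the two sides tend to $me^{-2I_0}$ and $m^2$.

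For small $t$, give $(X,Y)$ the density $1+t\xi\eta$ relative to the product of the laws of $(X_1,Y_0)$ and $(X_2,\dots,X_d)$. This preserves the laws of $X$ and of $(X_1,Y)$. In particular, $\rho^2_{\mathrm V}(\{1\})=1-e^{-2I_0}$. Also,

$$\Delta_{\{1,2\}}\le I(X_1,X_2;Y)=I_0+\tfrac12t^2\,\mathbb E\xi^2\,\mathbb E\eta^2+O(t^3).$$

Because $Y$ is normal, $\mathcal M_{\{2\}}$ contains the normal linear model. Therefore

$$\rho^2_{\mathrm V}(\{2\})\ge R^2_{\{2\}}=t^2(\mathbb E[\xi Y_0])^2(\mathbb E[\eta X_2])^2.$$

By Eq. (S9), $\rho^2_{\mathrm V}(\{1,2\})-\rho^2_{\mathrm V}(\{1\})<\rho^2_{\mathrm V}(\{2\})$ for small $t\ne0$. The characterization now follows from Corollary 1. ∎

## B.2 Proof of Proposition 1

Let $\Lambda$ be the cumulant function, and put $c^2=\kappa_2r$. As in Sec. A.1, the fit reduces to minimizing $\mathbb E\Lambda(\alpha+bZ)-\alpha\mathbb EY-bc$. The score equations are

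$$\mathbb E\Lambda'(\alpha+bZ)=\mathbb EY,\qquad b\,\mathbb E\Lambda''(\alpha+bZ)=c.$$

Near $c=0$ they have a smooth solution, with $\alpha$ even and $b$ odd in $c$. Let $\alpha_0$ be the intercept at $c=0$. Taylor expansion gives $b=c/\kappa_2+O(c^3)$ and $\alpha-\alpha_0=-\kappa_3b^2/(2\kappa_2)+O(c^4)$. Hence

$$\mathbb E\Lambda''(\alpha+bZ)=\kappa_2+\kappa_3(\alpha-\alpha_0)+\tfrac12\kappa_4b^2+O(c^4)=\kappa_2\{1+\omega r/2+O(r^2)\}.$$

Since $d\Delta_S/dc=b$, we have $d(2\Delta_S)/dr=\kappa_2/\mathbb E\Lambda''(\alpha+bZ)$. Integrating gives $2\Delta_S=r-\omega r^2/4+O(r^3)$, and Eq. (11) follows. ∎

# C The Sharp Exponent for Binary Responses

## C.1 Proof of Theorem 4

Put $q=1-p$ and $o=p/q=e^\ell-1\le1$. Let $k(\pi)$ be the KL divergence of Bernoulli$(\pi)$ from Bernoulli$(p)$. Define

$$\pi_j=P(Y=1\mid U_j),\qquad m_j=\frac{\pi_j-p}{\sqrt{pq}},\qquad k_j=k(\pi_j).$$

Then $I_j=\mathbb Ek_j$ and $\mathbb Em_j=0$. Independence gives $C:=I_{12}-I_1-I_2=I(U_1;U_2\mid Y)\ge0$. We may assume that $I_1,I_2>0$. Note that $\Sigma:=I_1+I_2\le I_{12}\le\log2$.

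**Step 1: Reduction to the Posterior Probabilities**

He et al. (2022) also work with a function of the product of the centered posteriors. Consider the law that keeps both pairs $(U_j,Y)$ and makes $U_1,U_2$ conditionally independent given $Y$. The KL divergence of the true law from this law is $C$. Its $(U_1,U_2)$-marginal has density

$$\pi_1\pi_2/p+(1-\pi_1)(1-\pi_2)/q=1+m_1m_2$$

relative to the true marginal. Data processing and $\mathbb E[m_1m_2]=0$ give

$$C\ge\mathbb EF(m_1m_2),\qquad F(x)=x-\log(1+x). \tag{S10}$$

The function $G(x)=F(x)/x^2=\int_0^1t(1+tx)^{-1}dt$ is decreasing.

We also need the ratio of $k$ to the squared standardized posterior. With $\pi^t=p+t(\pi-p)$, Taylor's formula gives

$$D(\pi):=\frac{pq\,k(\pi)}{(\pi-p)^2}=pq\int_0^1\frac{1-t}{\pi^t(1-\pi^t)}\,dt.$$

This function is convex, with $D(p)=1/2$. Its endpoint values are $D_0=D(0)=\log(1+o)/o$ and $D(1)=o\log(1+1/o)$. Since $\log(1+x)/x$ decreases, $D(1)\le\log2\le D_0$, and so $D\le D_0$ on $[0,1]$. Direct substitution gives $G(o)=aD_0^2$ and $1/D_0=1+a\ell$.

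**Step 2: A Pointwise Bound**

We first show that $F(m_j^2)\ge ak_j^2$.

- If $m_j^2\le o$, then $F(m_j^2)\ge m_j^4G(o)=a(D_0m_j^2)^2\ge ak_j^2$.
- Otherwise, $t=\log(1+m_j^2)$ exceeds $\ell$, and $t\ge k_j$ by Jensen's inequality. Since $(e^t-1-t)/t^2$ increases, $F(m_j^2)=e^t-1-t\ge at^2\ge ak_j^2$.

Next, $F(e^x)=\int_{-\infty}^xe^{2y}(1+e^y)^{-1}dy$ is the running integral of a log-concave function, and so it is log-concave in $x$. Therefore

$$F(m_1m_2)\ge F(|m_1m_2|)\ge\sqrt{F(m_1^2)F(m_2^2)}\ge ak_1k_2. \tag{S11}$$

This already proves $C\ge aI_1I_2$.

**Step 3: A Gain for Opposite Signs**

Suppose that $\pi_1=p+q\xi$ and $\pi_2=p-p\eta$, with $\xi,\eta\in[0,1]$. Then $m_1m_2=-\xi\eta$, so $G(m_1m_2)\ge\frac12+\frac13\xi\eta$. By convexity of $D$,

$$D(\pi_1)D(\pi_2)\le\Big(\frac{1-\xi}2+\xi\log2\Big)\Big(\frac{1-\eta}2+\eta D_0\Big)\le D_0\Big(\frac12+\frac{\xi\eta}3\Big).$$

The last inequality is affine in each of $\xi$ and $\eta$. It holds at the four corners because $\frac12\le\log2\le\min(D_0,\frac56)$. Hence $F(m_1m_2)\ge(1+a\ell)k_1k_2$ whenever $m_1m_2<0$.

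Write $I_j^\pm=\mathbb E[k_j;\ \pm m_j>0]$. Combining this bound with Eqs. (S10) and (S11),

$$C\ge aI_1I_2+(1+a\ell-a)(I_1^+I_2^-+I_1^-I_2^+). \tag{S12}$$

**Step 4: Both Signs Carry Information**

Let $w=\mathbb E(\pi_j-p)_+=\mathbb E(p-\pi_j)_+$. We have $k''\ge4$ everywhere and $k''\ge1/(pq)$ on $(0,p]$. These bounds and Jensen's inequality give the lower bounds below, while the chords of $k$ give the upper bounds:

$$2w^2\le I_j^+\le\frac{w\log(1/p)}q,\qquad\frac{w^2}{2pq}\le I_j^-\le\frac{w\ell}p\le2w\log2.$$

With $t=\log(1/p)$, it follows that

$$I_j^+\ge(I_j^-)^2,\qquad I_j^-\ge\frac{e^t-1}{2t^2}(I_j^+)^2\ge\frac34(I_j^+)^2.$$

For the last inequality, note that $e^t-1-\frac32t^2$ vanishes at $0$ and tends to infinity. Its two critical points solve $e^t=3t$ and lie in $[0.5,1.55]$. At each of them it equals $\frac12-\frac32(t-1)^2>0$.

Let $\gamma_j=\min(I_j^+,I_j^-)/I_j$. We have shown that $\gamma_j\ge\frac34I_j(1-\gamma_j)^2\ge\frac34I_j(1-2\gamma_j)$. Rearranging,

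$$\frac{|I_j^+-I_j^-|}{I_j}=1-2\gamma_j\le\frac1{1+\frac32I_j}.$$

Since $\Sigma\le\log2$, we obtain

$$I_1^+I_2^-+I_1^-I_2^+=\frac{I_1I_2-(I_1^+-I_1^-)(I_2^+-I_2^-)}2\ge\frac{3\Sigma}{4+6\Sigma}I_1I_2\ge0.367\,\Sigma I_1I_2. \tag{S13}$$

As a function of $\ell\in[0,\log2]$, the constant $a$ is convex. It equals $1/2$ at $0$ and is below $0.639$ at $\log2$. Its chord therefore gives $\ell\ge4.9(a-\frac12)$, and so

$$\frac{1+a\ell-a}{a^2}\ge\frac1{a^2}-\frac{3.45}a+4.9\ge4.9-1.725^2>1.92. \tag{S14}$$

Because $1.92\times0.367>0.7$, Eqs. (S12)–(S14) prove Eq. (14).

**Step 5: The Exponential Form**

Put $x=aI_1$, $y=aI_2$, $s=x+y<0.45$ and $z=(e^x-1)(e^y-1)$. The function $(e^x-1)/x=\int_0^1e^{tx}dt$ is log-convex and equals $1$ at $0$. Hence

$$z\le xy\,\frac{e^s-1}s\le\frac{s(e^s-1)}4<1.$$

Eq. (15) is equivalent to $aC\ge-\log(1-z)$. We have

$$-\log(1-z)\le\frac z{\sqrt{1-z}}\le xy\,H(s),\qquad H(s)=\frac{e^s-1}s\Big\{1-\frac{s(e^s-1)}4\Big\}^{-1/2}.$$

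The power series of $H$ has nonnegative coefficients, so $H$ is convex on $[0,0.45]$. Also $H(0)=1$ and $H(0.45)<1.306<1+0.7\times0.45$. Thus $H(s)\le1+0.7s$. Eq. (14) states that $aC\ge xy(1+0.7s)$, which proves Eq. (15).

**Step 6: Sharpness**

For small $x>0$, let $U_1,U_2,U_3$ be independent Bernoulli variables with means $e^{-x}$, $e^{-x}$ and $pe^{2x}$. Set $Y=U_1U_2U_3$, which has prevalence $p$. Then $I_1=I_2=i(x)$ and $I_{12}=i(2x)$, where

$$i(x)=h_2(p)-e^{-x}h_2(pe^x)=\ell x+\tfrac12a\ell^2x^2+O(x^3). \tag{S15}$$

The expansion follows from $i'(x)=-e^{-x}\log(1-pe^x)$. Hence $C/(I_1I_2)\to a$ as $x\to0$. For any $a'>a$ and small $x$,

$$(1-e^{-a'i(2x)})-2(1-e^{-a'i(x)})=a'(a-a')\ell^2x^2+O(x^3)<0. \tag{S16}$$

This proves both sharpness claims. ∎

## C.2 Proof of Theorem 3

**Step 1: Sufficiency**

Suppose first that the logistic fit on $X_{A\cup B}$ is attained. Draw $Y^*$ given $X_{A\cup B}$ from the fitted probabilities. By the score equations, $Y^*$ has prevalence $p$ and the same covariance with $X_{A\cup B}$ as $Y$. Logistic cross-entropies depend on the response only through these moments. Therefore

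$$\Delta_{A\cup B}=I(X_A,X_B;Y^*),\qquad\Delta_A\le I(X_A;Y^*),\qquad\Delta_B\le I(X_B;Y^*).$$

Eq. (15) now gives Eq. (13) with $\theta=a/2$.

In general, replace $Y$ with probability $\epsilon$ by an independent Bernoulli$(p)$ variable. The expected logistic loss is then at least $\epsilon p\,\mathbb E|\alpha+\beta^\top X_{A\cup B}|$, so the fit is attained. The replacement multiplies every covariance with the response by $1-\epsilon$. Each $\Delta_S$ is a nonnegative, convex, lower semicontinuous function of the covariance vector, and it vanishes at zero. It therefore converges to its original value as $\epsilon\downarrow0$, and the inequality passes to the limit.

For $\theta<a/2$, we have $\rho^2_\theta=1-(1-\rho^2_{a/2})^{2\theta/a}$. This is an increasing convex function of $\rho^2_{a/2}$ that vanishes at zero, so it preserves superadditivity.

**Step 2: Necessity**

Use the centered variables $U_1,U_2$ of Step 6 in Sec. C.1 as covariates. A logistic model with one binary covariate is saturated, so $\Delta_{\{j\}}=i(x)$. On the other hand, $\Delta_{\{1,2\}}\le i(2x)$. If $2\theta>a$, Eq. (S16) with $a'=2\theta$ shows that Eq. (13) fails. ∎
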